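# Ambush games in three and higher dimensions: minimal cuts, packings and coverings

Claude

*Autonomous unpublished manuscript*

***Abstract*—A traveler crosses a region of $\mathbb R^d$, $d\ge3$, in which an adversary has hidden $m$ ambushes, each a Euclidean ball of radius $R$. Let $\kappa$ be the area of the minimal cut divided by the cross section of one ambush. For Lipschitz environments with interior source and sink, we solve the game asymptotically as $R\to0$. The probability of capture is asymptotic to $F(m/\kappa)$, uniformly in $m$, where $F(\rho)$ is the largest fraction of $\mathbb R^{d-1}$ that equal balls of density $\rho$ can cover. This function is explicit when $d=3$. The maximum number of paths pairwise more than $2R$ apart is asymptotic to $\delta\kappa$, where $\delta$ is the sphere packing density of $\mathbb R^{d-1}$. The number of ambushes needed to block every path is asymptotic to $\theta\kappa$, where $\theta$ is the covering density. One ambush with a continuous positive reward is governed by a weighted minimal cut. These limits follow from bounds that hold at fixed $R$ for arbitrary obstacles, with relative error $\varepsilon$, when the environment on one side of each inequality is enlarged by a margin $\mathrm{poly}(1/\varepsilon)\,R$.**

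## I. Introduction

In an ambush game, BLUE moves from a source $s$ to a sink $t$ among obstacles, and RED secretly chooses where to wait. BLUE is caught if the path comes within the reach $R$ of an ambush. Ruckle [2] studied such games on rectangles, and Washburn and Wood [3] related a network version to minimal cuts.

Boidot, Marzuoli and Feron [1] solved the game with one ambush and a uniform reward in planar polygonal environments whose source and sink lie on the boundary. There, the maximum number $\nu$ of paths pairwise more than $2R$ apart equals the minimum number $\tau$ of ambushes that block every path. Each player randomizes uniformly, and the outcome is $1/\nu=1/\tau$. The proof propagates a wavefront from one side of the polygon to the other, following Mitchell [8] and the continuous Menger theorem of Arkin, Mitchell and Polishchuk [9]. This method is planar. For aerial vehicles and for non-uniform rewards, [1] proposes numerical sampling instead. Two questions therefore remain for a vehicle that flies or dives:

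- How does its probability of survival depend on the environment and on the number of ambushes?
- What replaces the equality between well separated paths and minimal cuts?

Earlier work covers parts of these questions. With one ambush in a straight pipe, the game is a hiding game on the cross section. Its exact solution is difficult even for a disc [4], and Garrec [5] found its asymptotic value for small reach. The max-flow min-cut theorem for vector fields holds in every dimension [6], [7], and maximal flows on fine lattices converge to an anisotropic minimal cut [10]. Flows are often pictured as bundles of threads [11], but this constrains the density of the threads and not their mutual distance. For paths that must be far apart, Menger's theorem fails in general graphs, even approximately [12]. It has recently been recovered on surfaces and in other restricted classes [13], [14], [15], with blocking balls whose radius may greatly exceed the separation. To our knowledge, no sharp relation between well separated paths and minimal cuts was known for general obstacles in dimension three or more.

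This paper answers both questions up to a relative error $\varepsilon$ and a margin $KR$ around the environment, where $K$ depends only on $d$ and $\varepsilon$. First, the probability of capture by $m$ ambushes is determined by the area of the minimal cut, through a universal function. Second, $\nu$ is that area, measured in ambush cross sections, times the sphere packing density of $\mathbb R^{d-1}$. Third, $\tau$ is the same area times the covering density. Fourth, for one ambush, a non-uniform reward only changes the weight with which area is measured. The planar equality $\nu=\tau$ thus reflects the fact that intervals tile the line, and it fails in every higher dimension.

The main difficulty is the construction of the separated paths. The streamlines of a maximal flow shear, so they do not carry a dense packing to a packing. Bundles of curves with constant spacing are in fact very restricted [16]. Moreover, the environment may be arbitrarily long, so we cannot afford to lose a fixed fraction of the paths at each rearrangement. We build a network in which disjoint paths are automatically well separated. We then bound its minimal cut by treating the cut as a strategy for RED in an ambush game of much larger reach.

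Section II defines the game and states the results. Sections III and IV give the policies of RED and BLUE. Section V constructs the well separated paths, and Section VI concludes. Two analytic lemmas and the passage to the limit are proved in the Appendix.

## II. Ambush Games in $\mathbb R^d$

### A. Game description

Throughout, $d\ge3$, $n=d-1$, and $\omega$ is the volume of the unit ball of $\mathbb R^n$. We write $\mathcal B(z,r)$ for a closed ball of $\mathbb R^d$, and $X^r$ for the closed $r$-neighborhood of a set $X$.

**Definition II.1.** *(Environment)* An environment $E=(\Omega,s,t)$ consists of a compact free space $\Omega\subset\mathbb R^d$ and disjoint compact sets $s,t\subset\Omega$. A path is a continuous curve in $\Omega$ from $s$ to $t$, and we assume that one exists. If $\operatorname{dist}(s,t)>2r$, we set $E^r=(\Omega^r,s^r,t^r)$.

BLUE chooses a random path. Independently, RED chooses $m$ random points of $\mathbb R^d$, and wins if the path comes within distance $R$ of one of them. As in [1], the reach extends through obstacles. The value of this game is denoted $\mathcal V_m(E)$.

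In the game with a continuous reward $\alpha:\mathbb R^d\to(0,\infty)$, RED chooses one point $z$ and receives $\alpha(z)$ upon capture. Its value is denoted $\mathcal W(E)$. If the rewards of $m$ ambushes are added, as in [1, Section II], the value is $m\mathcal W(E)$ by linearity.

All bounds on values are proved by exhibiting strategies, so "value" may be read as the upper or the lower value.

**Definition II.2.** *(Well separated paths and barriers)* $\nu(E)$ is the largest number of paths at pairwise distance greater than $2R$. $\tau(E)$ is the smallest number of closed balls of radius $R$ whose union meets every path.

### B. Minimal cuts and arrangements of balls

**Definition II.3.** *(Minimal cut)* The weighted area of the minimal cut is
$$A_\alpha(E)=\inf\Big\{\int_\Omega\frac{|\nabla f|}{\alpha}\ :\ f\in C^\infty(\mathbb R^d),\ f=0\text{ on }s,\ f=1\text{ on }t\Big\}.$$
We write $A(E)$ when $\alpha\equiv1$.

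This is the usual variational form of the minimal cut [6]. Each level set of $f$ between $0$ and $1$ separates $s$ from $t$, and by the coarea formula the integral adds up the weighted areas of the level sets.

**Definition II.4.** *(Coverage function)* An arrangement is a locally finite family of closed unit balls in $\mathbb R^n$ that is periodic under some cubic lattice. Its density is $\omega$ times the number of balls per unit volume. Its coverage is the fraction of $\mathbb R^n$ that it covers. We denote by

- $\delta$ the supremum of the densities of arrangements with disjoint interiors,
- $\theta$ the infimum of the densities of arrangements that cover $\mathbb R^n$,
- $F(\rho)$ the supremum of the coverages of arrangements of density at most $\rho$, with $F(\infty)=1$.

The numbers $\delta<1<\theta$ are the classical packing and covering densities. The function $F$ is nondecreasing, and $F(\rho)\le\min(\rho,1)$. It is concave, since one can fill two parts of a large period cube with two given arrangements, up to negligible boundary layers. Hence $F(\rho)=\rho$ for $\rho\le\delta$, $F(\rho)=1$ for $\rho\ge\theta$, and
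$$F(\lambda\rho)\le\lambda F(\rho)\quad(\lambda\ge1),\qquad F(\rho)\ge\rho/\theta\quad(\rho\le\theta).\tag{1}$$

### C. Optimal outcome of the game

**Theorem II.1.** *For each $d\ge3$ there is a constant $C_d$ with the following property. Let $0<\varepsilon<1$, $K\ge C_d\,\varepsilon^{-5d^2}$ and $R>0$. Let $E$ be an environment with $\operatorname{dist}(s,t)>2KR$, and set*
$$E^+=E^{KR},\qquad\kappa=\frac{A(E)}{\omega R^n},\qquad\kappa^+=\frac{A(E^+)}{\omega R^n}.$$
*Then, for every $m\ge1$,*
$$\mathcal V_m(E^+)\le(1+\varepsilon)F(m/\kappa),\qquad\mathcal V_m(E)\ge(1-\varepsilon)F(m/\kappa^+),\tag{2}$$
$$\nu(E^+)\ge(1-\varepsilon)\delta\kappa,\qquad\nu(E)\le(1+\varepsilon)\delta\kappa^+,\tag{3}$$
$$\tau(E^+)\ge(1-\varepsilon)\theta\kappa,\qquad\tau(E)\le(1+\varepsilon)\theta\kappa^+.\tag{4}$$
*For a continuous positive reward $\alpha$, let $\alpha^+(x)$ and $\alpha^-(x)$ be its maximum and minimum on $\mathcal B(x,KR)$. Then*
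$$\mathcal W(E^+)\le(1+\varepsilon)\frac{\omega R^n}{A_{\alpha^+}(E)},\qquad\mathcal W(E)\ge(1-\varepsilon)\frac{\omega R^n}{A_{\alpha^-}(E^+)}.\tag{5}$$

The margin does not depend on the size, topology or regularity of the environment. Some margin is necessary: if $\Omega$ consists of many distant segments joining $s$ to $t$, then $A(E)=0$ while $\nu(E)$ is large.

The margin disappears in the limit of small reach. Call $E$ *regular* if there are diffeomorphisms of $\mathbb R^d$, arbitrarily $C^1$-close to the identity, that map each of $\Omega,s,t$ into its own interior. This holds when the three sets are closures of Lipschitz domains and $s,t$ lie in the interior of $\Omega$. One takes the flow of a smooth vector field that points strictly inward along the three boundaries.

**Corollary II.1.** *Let $E$ be regular and $\kappa=A(E)/(\omega R^n)$. As $R\to0$, uniformly in $m$,*
$$\mathcal V_m(E)\sim F(m/\kappa),\qquad\nu(E)\sim\delta\kappa,\qquad\tau(E)\sim\theta\kappa,\qquad\mathcal W(E)\sim\frac{\omega R^n}{A_\alpha(E)}.$$
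*The statements for $\mathcal V_m$ and $\mathcal W$ remain true if BLUE must respect a minimum turning radius that tends to zero, however slowly.*

For $d=3$, all these quantities are explicit. By a theorem of Fejes Tóth [17, Chapter III], $k$ unit discs cover at most $ka$ of a convex polygon $H$ with at most six sides. Here $a$ is the area common to a unit disc and a concentric regular hexagon of area $|H|/k$. Applied to large squares, this shows that the hexagonal lattice is optimal at every density. Thus $\delta=\pi/\sqrt{12}$, $\theta=2\pi/\sqrt{27}$, and
$$F(\rho)=\rho\Big(1-\frac3\pi(2\phi-\sin2\phi)\Big),\qquad\phi=\arccos\sqrt{\delta/\rho},\qquad\delta\le\rho\le\theta.$$
In particular,
$$\nu\sim\frac{A}{2\sqrt3\,R^2},\qquad\frac1{\mathcal V_1}\sim\frac{A}{\pi R^2},\qquad\tau\sim\frac{2A}{3\sqrt3\,R^2}.$$
Neither of the equidistributed policies of [1] is therefore optimal in space.

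**Conventions for the proofs.** We rescale so that $R=1$. The letter $C$ denotes positive constants that depend only on $d$ and may change from line to line. We fix an even integer $L$, larger than a constant depending on $d$. We prove (2)–(5) with $C/L$ in place of $\varepsilon$ whenever $K\ge CL^{5d^2}$. Taking $L$ of order $1/\varepsilon$ then gives Theorem II.1.

## III. Policies for RED

### A. Flat cuts

A minimal cut can be rough at the scale of the reach. The margin allows RED to replace it by flat pieces.

**Definition III.1.** *(Tile)* A tile $Q$ of side $L$ is a closed $n$-dimensional cube in a hyperplane of $\mathbb R^d$. Its enlargement $Q'$ is the concentric parallel cube of side $L+2$ in the same hyperplane.

**Lemma III.1.** *Let $K\ge4dL^3$ and $A'>A_{\alpha^-}(E^+)$. There are tiles $Q_1,\dots,Q_N$ of side $L$ whose union meets every path of $E$, such that*
$$\sum_{j=1}^N\frac{L^n}{\alpha_j}\le(1+C/L)A',\qquad\text{where }\alpha_j=\min_{Q_j'}\alpha .$$

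The proof is given in Appendix VII-A.

### B. Placement of the ambushes

**Proposition III.1.** *The second inequality in each of (2)–(5) holds.*

*Proof.* For (5), RED picks tile $j$ with probability proportional to $1/\alpha_j$, and then a uniform point of $Q'_j$. Every path meets some tile, and that tile alone contributes at least
$$\frac{\omega}{(L+2)^n\sum_j1/\alpha_j}\ge(1-C/L)\frac\omega{A'}$$
to the expected reward.

Now let $\alpha\equiv1$ and $A'>A(E^+)$. Apply the lemma with side $L^2$, and divide each tile into tiles of side $L$. This gives $N\ge L$ tiles with
$$N(L+2)^n\le(1+C/L)A'.\tag{6}$$

Points of a tile at pairwise distance greater than $2$, repeated with period $L+2$, are the centers of a packing. So at most $\delta(L+2)^n/\omega$ well separated paths meet each tile, which gives (3).

Translate a covering of density $\theta'$ uniformly at random over a period. The balls centered in $Q_j'$ cover $Q_j$, and their expected number is $\theta'(L+2)^n/\omega$. Letting $\theta'\to\theta$ gives (4).

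For (2), set $\rho=m\omega/(N(L+2)^n)$. By (1) and (6), it suffices to place at most $m$ ambushes so that every point of every tile is covered with probability at least $(1-C/L)F(\rho)$. Let $k_0=((L+2)/2)^n$.

Suppose that $m\le Nk_0$. A random translate of the lattice $2\mathbb Z^n$ has $k_0$ points in each enlarged tile. RED picks $m$ of these $Nk_0$ points uniformly. Every point of a tile is covered with probability $(\omega/2^n)\cdot m/(Nk_0)=\rho\ge F(\rho)$.

Suppose that $m>Nk_0$. Choose $k_1\le Ck_0$ such that $k_1$ balls can cover a tile, and note that $k_1/m\le C/L$. By (1), some arrangement has density at most $(1-k_1/m)\rho$ and coverage at least $(1-C/L)F(\rho)$. On a given tile, translate it at random and keep the balls centered in the enlargement. If there are more than $k_1$ of them, use a covering by $k_1$ balls instead. Every point of the tile is covered with the required probability. The number of balls is at most $k_1$, and its mean is at most $(m-k_1)/N$.

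It remains to couple the tiles so that the budget is never exceeded. Let $q$ be the nondecreasing quantile function of this number of balls, and let $\xi$ be uniform in $[0,1)$. On tile $j$, draw the configuration conditionally on having $q((\xi+j/N)\bmod1)$ balls. The law on each tile is unchanged. Since $q$ is monotone, the total number of balls is at most $N\int_0^1q+k_1\le m$. □

## IV. Policies for BLUE

### A. Random streamlines

The first inequalities in (2)–(5) are trivial if $A(E)=0$, so we assume $A(E)>0$. This section and the next use the parameters
$$g=30d,\quad h=\frac{3gL^n}{\omega},\quad B=Lh,\quad\ell=4B^d,\quad\Lambda=20B\ell,\quad c=\frac1{LB^n},\quad r=\frac K3 .$$
Since $n\ge2$ and $L$ is large, any length bounded by $CL$ is at most $h$. Also $\Lambda^3/c\le CL^{4d^2+2d+1}\le CL^{5d^2}$. We may therefore assume that $r$ exceeds $\Lambda^3/c$ by any prescribed constant factor.

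**Lemma IV.1.** *Let $0<\Phi<A_{\alpha^+}(E)$. There are a smooth compactly supported vector field $v$ and a random curve $\gamma:[0,T]\to\Omega^r$ from $s^r$ to $t^r$ with the following properties.*

1. *The field $v$ does not vanish along $\gamma$, and $\gamma'=u(\gamma)$, where $u=v/|v|$.*
2. *For every $z$, we have $|v|\le1/\alpha(z)$ and $|\nabla v|\le C/(r\alpha(z))$ on $\mathcal B(z,r)$.*
3. *The expected time spent by $\gamma$ in a Borel set $D$ is at most $\Phi^{-1}\int_D|v|$.*

The proof is given in Appendix VII-B. The random length $T$ exceeds $4r$, because $\operatorname{dist}(s,t)>6r$. We put $I=[\Lambda,T-\Lambda]$.

Call a point $z$ *fast* if $\alpha(z)|v(z)|\ge c$, and *slow* otherwise. By property 2 and the size of $r$, we have $|v-v(z)|\le c/(2\alpha(z))$ on $\mathcal B(z,\Lambda)$. For fast $z$, the bound $|\nabla u|\le|\nabla v|/|v|$ then gives
$$|\nabla u|\le\Lambda^{-3}\quad\text{and}\quad|u-u(z)|\le\Lambda^{-2}\qquad\text{on }\mathcal B(z,\Lambda).\tag{7}$$

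**Definition IV.1.** *(Parallel curves)* Let $e_1,\dots,e_n$ be a Bishop frame [18] along $\gamma$, that is, an orthonormal frame normal to $\gamma'$ with $e_i'=-(e_i\cdot\gamma'')\gamma'$. Its initial value is chosen measurably. For $y\in\mathbb R^n$, set $\gamma_y=\gamma+\sum_iy_ie_i$.

*(Pass)* A $b$-pass at $z$ is a time $\sigma\in[b,T-b]$ with $|\gamma(\sigma)-z|\le b$ and $(\gamma(\sigma)-z)\cdot\gamma'(\sigma)=0$.

**Lemma IV.2.** *Let $1\le b\le\Lambda/3$.*

*(a) If $z$ is slow, then $\gamma$ meets $\mathcal B(z,b)$ with probability at most $Ccb^n/(\alpha(z)\Phi)$.*

*(b) If $z$ is fast, the expected number of $b$-passes at $z$ is at most $(1+1/b)^d\,\omega b^n/(\alpha(z)\Phi)$.*

*(c) Let $z$ be fast and $|y|+\lambda\le b$. If $|\gamma_y(\sigma)-z|\le\lambda$ for some $\sigma\in I$, then the same inequality holds at some $b$-pass at $z$.*

*Proof.* (a) If $\gamma$ meets $\mathcal B(z,b)$, it spends time at least $b$ in $\mathcal B(z,2b)$, where $|v|\le2c/\alpha(z)$. Apply property 3.

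(b) Let $\psi=(\gamma-z)\cdot\gamma'$. While $\gamma$ is in $\mathcal B(z,3b)$, (7) gives
$$\psi'=1+(\gamma-z)\cdot\gamma''\ge1/2.$$
Distinct passes are therefore more than $2b$ apart. For a pass $\sigma$, (7) also shows that $\gamma([\sigma-b,\sigma+b])$ lies in the cylinder with center $z$, axis $u(z)$, radius $b+1$ and half-length $b+1$. Each pass thus accounts for time $2b$ in a set of volume $2\omega(b+1)^d$. Apply properties 2 and 3.

(c) We have $|\gamma(\sigma)-z|\le b$, and so $|\psi(\sigma)|\le b$. On $[\sigma-2b,\sigma+2b]$ we have $\psi'\ge1/2$, so $\psi$ has a zero $\sigma'$ there. Furthermore,
$$\big(|\gamma_y-z|^2\big)'=2\Big(1-\sum_iy_i\,e_i\cdot\gamma''\Big)\psi,$$
and the factor in parentheses is positive by (7). Hence $|\gamma_y-z|$ is smallest at $\sigma'$ on this interval. Finally, $|\gamma(\sigma')-z|\le|y|+\lambda\le b$ and $\sigma'\in[b,T-b]$, so $\sigma'$ is a $b$-pass. □

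### B. Choice of the path

Let $Q=[-L/2,L/2]^n$. BLUE proceeds in three steps.

1. Draw the streamline $\gamma$.
2. Independently, draw $y_0$ uniformly in the ball of radius $B$ about the origin of $\mathbb R^n$.
3. Draw $y$ uniformly in $y_0+Q$, and follow $\gamma_y$ on $I$.

Every such curve is a path of $E^+$. The parallel curves form a bundle without shear, so that RED faces a covering problem for round balls.

**Proposition IV.1.** *The first inequality in each of (2), (4) and (5) holds.*

*Proof.* Set $b=B+\sqrt nL+1$, and fix ambushes $z_1,\dots,z_m$. Put
$$\rho=\frac\omega\Phi\sum_{j=1}^m\frac1{\alpha(z_j)}.$$
Call $\gamma$ *exceptional* if it comes within $b$ of a slow ambush. By Lemma IV.2(a) and the choice of $c$, this has probability at most $C\rho/L$. If $\gamma$ is not exceptional, no slow ambush can catch BLUE.

For a $b$-pass $\sigma$ at a fast ambush $z_j$, write $z_j-\gamma(\sigma)=\sum_i\zeta_ie_i(\sigma)$. Call the unit ball of $\mathbb R^n$ about $\zeta$ a *shadow*. By Lemma IV.2(c) with $\lambda=1$, a fast ambush catches $\gamma_y$ only if $y$ lies in a shadow.

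Let $J$ be the number of shadows that meet $y_0+Q$. Given $\gamma$, each shadow does so with probability at most $(L+2)^n/(\omega B^n)$. By Lemma IV.2(b),
$$\mathbb E[J\omega/L^n]\le(1+C/L)\rho.\tag{8}$$
These $J$ shadows, repeated with period $L$, form an arrangement of density at most $J\omega/L^n$. They therefore cover at most a fraction $F(J\omega/L^n)$ of $y_0+Q$. Jensen's inequality, (8) and (1) give
$$\mathbb P(\text{capture})\le(1+C/L)F(\rho)+C\rho/L.\tag{9}$$

For (5), take $m=1$ and use $F(\rho)\le\rho$. The expected reward is at most $(1+C/L)\omega/\Phi$.

For (2), take $\alpha\equiv1$, so that $\rho=m\omega/\Phi$. If $\rho\le\theta$, the last term of (9) is at most $CF(\rho)/L$ by (1). If $\rho\ge\theta$, then $F(\rho)=1$ and there is nothing to prove.

For (4), take $\alpha\equiv1$ and suppose that the ambushes block every path of $E^+$. Unless $\gamma$ is exceptional, the shadows cover $y_0+Q$, and so $J\omega/L^n\ge\theta$. By (8),
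$$(1-C\rho/L)\theta\le(1+C/L)\rho,$$
whence $m\omega/\Phi=\rho\ge(1-C/L)\theta$.

In each case, let $\Phi$ increase to $A_{\alpha^+}(E)$. □

## V. Well Separated Paths

Only the first inequality of (3) remains. In this section $\alpha\equiv1$, and $v,u,\gamma,\Phi$ are those of Lemma IV.1. We fill most of the fast region with thin rods aligned with the flow. Each rod holds a dense bundle of strands. At regular intervals, each strand is connected to a sparse grid that runs between the rods.

### A. Placement of the rods

For a fast point $p$, decompose a vector $x$ into its components $x_\parallel$ along $u(p)$ and $x_\perp$ orthogonal to $u(p)$. Define
$$\|x\|_p=|x_\perp|+|x_\parallel|/\ell,\qquad S_p(\lambda)=\{x:\|x-p\|_p\le\lambda\}.$$
The sets $S_p(\lambda)$ are long double cones, and $|x|/\ell\le\|x\|_p\le\sqrt2\,|x|$. If $p$ and $q$ are fast and $|p-q|\le\Lambda$, then (7) gives
$$\big|\|x\|_p-\|x\|_q\big|\le3\Lambda^{-2}|x|,\qquad\text{and hence}\qquad\|x\|_q\le2\|x\|_p.\tag{10}$$

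Choose a maximal set $\mathcal P$ of fast points for which the sets $S_p(B)$ are pairwise disjoint. It is finite, because $v$ has compact support. Order it arbitrarily. In the manner of Matheron's dead leaves model, define disjoint *cells*
$$G_p=S_p(10B)\setminus\bigcup_{q<p}S_q(10B),\qquad p\in\mathcal P.$$

**Definition V.1.** *(Blocks and rods)* For each $p\in\mathcal P$, fix orthonormal coordinates whose last axis, called height, is $u(p)$. The *columns* of $p$ are the sets
$$\big((L+g)a+[0,L]^n\big)\times\mathbb R,\qquad a\in\mathbb Z^n.$$
Cut them into *blocks* at the heights $h\mathbb Z$. A block is kept if its $g$-neighborhood lies in $G_p$. A *rod* is the union of a maximal sequence of consecutive kept blocks in one column.

Rods are rectangular boxes, and any two of them are at distance at least $g$. The diameter of a block is at most $2h-g$. The next lemma shows that, near every fast point, the rods fill almost all of the cross section of the flow.

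**Lemma V.1.** *Let $z$ be fast and $|x-z|\le B$. For $y\perp u(z)$ with $|y|\le B-4h$, let*
$$I_y=\{x+y+\sigma u(z):|\sigma|\le2\ell\}.$$
*At least $(1-C/L)\,\omega B^n/L^n$ rods contain one of these segments.*

*Proof.* By maximality, $S_z(B)$ meets $S_p(B)$ for some $p\in\mathcal P$. By (10), $\|z-p\|_p\le3B$ and $S_z(3B)\subset S_p(10B)$. So $S_z(3B)$ is covered by the cells. It also contains the $2h$-neighborhood $N_y$ of every $I_y$.

Call $q\in\mathcal P$ *relevant* if $S_q(10B)$ meets $S_z(3B)$. Then $|q-z|\le13B\ell$, and (10) gives $S_q(B)\subset S_z(25B)$. By comparing volumes, at most $25^d$ points are relevant. For each of them, we discard two sets of vectors $y$.

First, discard $y$ if $\big|\|x+y-q\|_q-10B\big|\le5h$. By (10), $\|x+y-q\|_q$ differs by at most $1$ from
$$\|x+y-q\|_z=|y-y_q|+t_q,$$
where $y_q$ and $t_q\ge0$ do not depend on $y$. The discarded vectors thus lie in a spherical shell of thickness $Ch$ and radius at most $CB$. Its volume is at most $ChB^{n-1}=CB^n/L$.

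Second, discard $y$ if $I_y$ does not lie in a single column of $q$. Let $\pi_q$ be the orthogonal projection along $u(q)$. By (7), $\pi_q(I_y)$ has diameter at most $1$. For a discarded $y$, the point $\pi_q(x+y)$ is therefore within distance $1$ of the gaps between the columns. Such points fill a fraction at most $C/L$ of any ball of radius $B$. The affine map $y\mapsto\pi_q(x+y)$ is $1$-Lipschitz, and its Jacobian is $u(z)\cdot u(q)\ge1-1/L$. So we again discard a volume at most $CB^n/L$.

The remaining vectors have volume at least $(1-C/L)\omega B^n$. Let $y$ be one of them, and let $q$ be relevant. On $N_y$, the function $\|\cdot-q\|_q$ differs from its value at $x+y$ by at most $4+2\sqrt2h\le5h$. Hence $N_y$ is either inside $S_q(10B)$ or disjoint from it. It follows that $N_y$ lies in one cell $G_q$, with $q$ relevant.

The segment $I_y$ lies in one column of this $q$. Every block of that column that meets $I_y$ has its $g$-neighborhood in $N_y$, and so is kept. Thus $I_y$ lies in a rod. By the Jacobian bound, each rod accounts for a volume at most $(1+C/L)L^n$ of vectors $y$, and the lemma follows. □

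### B. Construction of the network

Dilate a nearly optimal packing by $1+1/L$ and translate it at random. This yields points $x_1,\dots,x_k\in[3,L-9]^n$ at pairwise distance greater than $2$, with
$$(1-C/L)\,\delta L^n/\omega\le k\le L^n/\omega.\tag{11}$$
Number them in nonincreasing order of their first coordinate. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors of $\mathbb R^n$. Note that $g(2k+1)\le h$.

*Strands.* In the block $[0,L]^n\times[0,h]$, strand $i$ starts at $(x_i,0)$ and rises to height $gi$. It moves horizontally to $x_i+6\mathbf e_1$ and rises to height $g(2k+1-i)$. It then moves back to $x_i$ and rises to height $h$. The midpoint $(x_i+3\mathbf e_1,gi)$ of its first horizontal move is a vertex of the network. In this way a gap of width $6$ sweeps through the bundle, and each strand has its vertex in the middle of the gap.

Repeat this pattern in all blocks of a rod. The *strand edges* are the arcs between consecutive vertices of a strand. The two end pieces of each strand are deleted. Strand edges are at distance at least $3$ from the complement of their rod.

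*Grid.* Thicken each rod by moving all its faces outward by $7\sqrt d$. The thickened rods are disjoint, since $g>14d$. Let $O$ be the complement of their interiors. A closed cube of the lattice $6\mathbb Z^d$ is *free* if it meets $O$. Free cubes have diameter $6\sqrt d$, so they meet no rod. Their centers are vertices of the network. A *grid edge* is the segment between the centers of two free cubes with a common facet.

*Ports.* From each strand vertex, move horizontally in the direction $\mathbf e_2$ until a free cube is first met. Then move straight to the center of that cube. This arc is a *port edge*. It stays within $10\sqrt d$ of its rod, and its height stays within $3\sqrt d$ of that of the strand vertex.

**Lemma V.2.** *Two edges with no common endpoint are at distance greater than $2$.*

*Proof.* Consider first a grid edge. Its open $3$-neighborhood lies in the interior of the union of its two cubes. This neighborhood therefore misses all rods, all first segments of ports, and all other cubes. That settles every pair involving a grid edge.

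Strand or port edges of different rods are at distance at least $g-20\sqrt d>2$. It remains to consider a single rod.

Two ports differ in height by at least $g-6\sqrt d$. Two nonincident edges, each belonging to strand $i$ or being one of its ports, are likewise separated in height by more than $2$.

Take points of strands $i<j$ whose heights differ by at most $2$. If the point of strand $j$ is displaced from $x_j$, then the point of strand $i$ is displaced by the full $6\mathbf e_1$. Their horizontal difference is thus $x_i-x_j+\lambda\mathbf e_1$ with $\lambda\ge0$. Since $(x_i-x_j)\cdot\mathbf e_1\ge0$, its norm is at least $|x_i-x_j|>2$.

Finally, take a port of strand $i$ and a strand $j\ne i$. The second segment of the port is outside the rod, so it is at distance at least $3$ from the edges of strand $j$. The first segment has constant height and first coordinate $x_i\cdot\mathbf e_1+3$. Within $2$ of that height, the first coordinate of strand $j$ is at least $x_i\cdot\mathbf e_1+6$ if $j<i$, and at most $x_i\cdot\mathbf e_1$ if $j>i$. □

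**Lemma V.3.** *Every point $x$ has a vertex within distance $h$. Any two vertices in $\mathcal B(x,B-h)$ are joined by a network path whose vertices all lie in $\mathcal B(x,B)$.*

*Proof.* Every point is within $CL$ of $O$, which proves the first statement.

For the second, use the ports to pass from strand vertices to grid vertices, at distance at most $CL$. Choose a point of $O$ in each of the two corresponding cubes, and join these points by a segment.

Whenever the segment crosses a thickened rod, replace the chord by a curve on the boundary of that box, with all its heights between those of the ends of the chord. This is possible because the boundary of an $n$-dimensional cube is connected for $n\ge2$. The resulting curve lies in $O$, within $CL$ of the segment.

All cubes that meet the curve are free. The cubes containing any given point are connected to each other through facets, and they cover a neighborhood of that point. Hence the centers of the cubes meeting the curve form a connected subgraph. They lie within $B-h+CL\le B$ of $x$. □

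### C. Minimal cut of the network

**Proposition V.1.** *The first inequality of (3) holds.*

*Proof.* Let $G$ be the finite graph induced by the vertices in $\Omega^{2r}$. Its sources are the vertices in $s^{2r}$, and its sinks are those in $t^{2r}$. These two sets are disjoint, and all edges of $G$ lie in $\Omega^{3r}$. By Lemma V.2, vertex-disjoint paths from sources to sinks are well separated paths of $E^+$. By Menger's theorem [19], there is a set $X$ of at most $\nu(E^+)$ vertices that meets every path of $G$ from a source to a sink.

We play $X$, with reach $B$, against the random streamline. Let $X_\gamma$ be the set of vertices of $X$ within $B$ of $\gamma(I)$. We claim that
$$\text{if all vertices of }X_\gamma\text{ are fast, then }|X_\gamma|\ge(1-C/L)\,\delta B^n.\tag{12}$$
We may assume $|X_\gamma|<B^n$. Call a time $\sigma\in I$ *blocked* if $\gamma(\sigma)$ is within $B$ of $X$, and *clear* otherwise.

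Every subinterval of $I$ of length $\ell$ contains a clear time. Otherwise, its first time is blocked by a fast vertex $z$. By (7), $\gamma\cdot u(z)$ increases at rate at least $1/2$ on the subinterval. Each vertex then blocks a set of times of measure at most $4B$ in it. This gives $\ell\le4B|X_\gamma|<4B^d$, contrary to the definition of $\ell$.

For a clear time $\sigma$, Lemma V.3 shows that the vertices in $\mathcal B(\gamma(\sigma),B-h)$ lie in a single component $\mathcal C(\sigma)$ of $G-X$. It also shows that $\mathcal C$ is locally constant on the set of clear times.

If $\sigma$ is within $\ell$ of the beginning of $I$, then $\mathcal C(\sigma)$ contains a source, because $r+\Lambda+\ell+B\le2r$. If $\sigma$ is within $\ell$ of the end, it contains a sink. No component contains both. So there are clear times $\sigma_1<\sigma_2\le\sigma_1+2\ell$ with $\mathcal C(\sigma_1)\ne\mathcal C(\sigma_2)$. Some time $\sigma_0$ between them must be blocked, say by the fast vertex $z$.

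Apply Lemma V.1 to $z$ and $x=\gamma(\sigma_0)$. By (7),
$$|\gamma(\sigma)-x-(\sigma-\sigma_0)u(z)|\le1\qquad(\sigma_1\le\sigma\le\sigma_2).$$
Take a rod that contains some $I_y$. Consider its blocks that meet the segment
$$\{x+y+(\sigma-\sigma_0)u(z):\sigma_1\le\sigma\le\sigma_2\}.$$
They are consecutive. A block containing the point with parameter $\sigma$ lies within $2h+|y|+1\le B-h$ of $\gamma(\sigma)$. Each strand of the rod therefore contains a path of $G$ from $\mathcal C(\sigma_1)$ to $\mathcal C(\sigma_2)$ whose vertices are within $B$ of $\gamma(I)$. This path must contain a vertex of $X_\gamma$. Distinct strands share no vertex, so Lemma V.1 and (11) give (12).

Now put $\rho=|X|\omega/\Phi$, and apply Lemma IV.2 with $b=B$. By (a), the set $X_\gamma$ contains a slow vertex with probability at most $C\rho/L$. By (c) with $y=0$, there is a $B$-pass at every fast vertex of $X_\gamma$. By (b), the expected number of these vertices is at most $(1+C/L)\rho B^n$. Comparing with (12),
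$$(1-C\rho/L)(1-C/L)\,\delta\le(1+C/L)\rho .$$
Hence $\rho\ge(1-C/L)\delta$, that is,
$$\nu(E^+)\ge|X|\ge(1-C/L)\,\delta\,\Phi/\omega.$$
Let $\Phi$ increase to $A(E)$. □

Propositions III.1, IV.1 and V.1 together prove Theorem II.1.

## VI. Conclusion

Up to a margin proportional to the reach and an arbitrarily small relative error, a $d$-dimensional environment enters the ambush game only through the area of its minimal cut. Everything else is a question about equal balls in $\mathbb R^{d-1}$.

To this accuracy, the probability of capture grows linearly in the number of ambushes up to $\nu$, the number of well separated paths. It then follows the concave function $F$, and reaches one at $\tau$, the size of a smallest barrier. These two thresholds coincide in the planar setting of [1]. In three dimensions their ratio is $4/3$.

The exponent $5d^2$ in the margin has not been optimized, and the results do not give the exact value at a fixed reach. We have also not treated several lethal ambushes with non-uniform rewards, or a turning radius comparable to the size of the environment.

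## References

[1] E. Boidot, A. Marzuoli and E. Feron, "Optimal players policies for discrete and continuous ambush games," arXiv:1612.02135, 2016.

[2] W. H. Ruckle, *Geometric Games and Their Applications*. Pitman, 1983.

[3] A. Washburn and K. Wood, "Two-person zero-sum games for network interdiction," *Operations Research*, vol. 43, 1995.

[4] J. M. Danskin, "On the cookie-cutter game: search and evasion on a disc," *Mathematics of Operations Research*, vol. 15, 1990.

[5] T. Garrec, "Continuous patrolling and hiding games," arXiv:1612.04773, 2016.

[6] G. Strang, "Maximal flow through a domain," *Mathematical Programming*, vol. 26, 1983.

[7] R. Nozawa, "Max-flow min-cut theorem in an anisotropic network," *Osaka Journal of Mathematics*, vol. 27, 1990.

[8] J. S. B. Mitchell, "On maximum flows in polyhedral domains," *Journal of Computer and System Sciences*, vol. 40, 1990.

[9] E. M. Arkin, J. S. B. Mitchell and V. Polishchuk, "Maximum thick paths in static and dynamic environments," *Computational Geometry*, vol. 43, 2010.

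[10] R. Cerf and M. Théret, "Law of large numbers for the maximal flow through a domain of $\mathbb R^d$ in first passage percolation," arXiv:0907.5504, 2009.

[11] M. Freedman and M. Headrick, "Bit threads and holographic entanglement," *Communications in Mathematical Physics*, vol. 352, 2017.

[12] T. Nguyen, A. Scott and P. Seymour, "Asymptotic structure. IV. A counterexample to the weak coarse Menger conjecture," arXiv:2508.14332, 2025.

[13] V. Blažej, M. Pilipczuk and E. Protopapas, "A coarse Menger's theorem for planar and bounded genus graphs," arXiv:2605.11112, 2026.

[14] C.-H. Liu, "Coarse Menger property of quasi-minor excluded graphs and length spaces," arXiv:2605.10068, 2026.

[15] S. Albrechtsen, "A coarse Menger theorem for hyperbolic graphs, finitely presented groups, and more," arXiv:2606.17605, 2026.

[16] D. W. Atkinson, C. D. Santangelo and G. M. Grason, "Constant spacing in filament bundles," *New Journal of Physics*, vol. 21, 2019.

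[17] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[18] R. L. Bishop, "There is more than one way to frame a curve," *American Mathematical Monthly*, vol. 82, 1975.

[19] K. Menger, "Zur allgemeinen Kurventheorie," *Fundamenta Mathematicae*, vol. 10, 1927.

[20] B. Dacorogna and J. Moser, "On a partial differential equation involving the Jacobian determinant," *Annales de l'IHP, Analyse non linéaire*, vol. 7, 1990.

[21] F. Santambrogio, "A Dacorogna–Moser approach to flow decomposition and minimal flow problems," *ESAIM: Proceedings and Surveys*, vol. 45, 2014.

## VII. Appendix

### A. Flattening a cut

*Proof of Lemma III.1.* Set $H=L^2$ and $a=dL^3$, so that $K\ge4a$. Choose $f$ admissible for $E^+$ in Definition II.3, with $\int_{\Omega^K}|\nabla f|/\alpha^-<A'$. Let $\bar f=f*\varphi$, where $\varphi$ is a standard mollifier supported in $\mathcal B(0,a)$.

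Divide each cube of $H\mathbb Z^d$ into $d!$ simplices by the standard triangulation. Each simplex has diameter $\sqrt dH\le a$. Let $\hat f$ be the piecewise affine interpolant of $\bar f$. It equals $0$ on $s$ and $1$ on $t$. Below, $\Delta$ ranges over the simplices that meet $\Omega$, and $p_\Delta$ is the norm of $\nabla\hat f$ on $\Delta$.

For every $x\in\Delta$, Taylor's formula gives
$$p_\Delta\le|\nabla\bar f(x)|+CH\sup_\Delta|\nabla^2\bar f|\le(|\nabla f|*\chi)(x),\tag{13}$$
where
$$\chi=\varphi+CHa^{-d-1}\mathbf 1_{\mathcal B(0,2a)},\qquad\int\chi\le1+C/L.$$

Draw $\lambda$ uniformly in $(0,1)$, and set $D_\Delta=\Delta\cap\{\hat f=\lambda\}$. Every path of $E$ meets one of these sets. Almost surely, each nonempty $D_\Delta$ is a convex polytope in a hyperplane. Cover it by the $N_\Delta$ cubes that meet it in a grid of side $L$ in that hyperplane. These tiles lie within $\sqrt nL$ of $D_\Delta$, so Steiner's formula gives
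$$N_\Delta L^n\le|D_\Delta|+CLH^{n-1}.$$
By the coarea formula, $\mathbb E|D_\Delta|\le|\Delta|\,p_\Delta$. The probability that $D_\Delta$ is nonempty is at most $\sqrt dHp_\Delta$. Since $|\Delta|=H^d/d!$, we obtain
$$\mathbb E[N_\Delta L^n]\le(1+C/L)\,|\Delta|\,p_\Delta.\tag{14}$$

If $Q_j$ comes from $\Delta$, every point of $Q_j'$ is within $4a\le K$ of every point $x'\in\Delta^{2a}$. Hence $1/\alpha_j\le1/\alpha^-(x')$ for all such $x'$. By (13) and (14),
$$\mathbb E\sum_j\frac{L^n}{\alpha_j}\le(1+C/L)\sum_\Delta\int_\Delta\frac{|\nabla f|}{\alpha^-}*\chi\le(1+C/L)\int_{\Omega^{3a}}\frac{|\nabla f|}{\alpha^-}.$$
Some value of $\lambda$ therefore gives the required tiles. □

### B. Decomposition of a maximal flow

The duality argument below is standard [6], [7]. The decomposition into curves uses the construction of Dacorogna and Moser [20], as applied to flows by Santambrogio [21].

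*Proof of Lemma IV.1.* Write $A=A_{\alpha^+}(E)$. Every smooth $f$ that is constant on $s$ and constant on $t$ satisfies
$$A\,|f(t)-f(s)|\le\int_\Omega|\nabla f|/\alpha^+.$$
By the Hahn–Banach theorem in the weighted space $L^1(\Omega;\mathbb R^d)$, there is a measurable field $v_0$ on $\Omega$ such that, for all these $f$,
$$|v_0|\le1/\alpha^+,\qquad\int_\Omega v_0\cdot\nabla f=A\,(f(t)-f(s)).$$
Extend $v_0$ by zero. Let $v=v_0*\varphi$, where $\varphi$ is a standard even mollifier supported in $\mathcal B(0,r/2)$. Property 2 holds because $|v_0|\le1/\alpha(z)$ on $\mathcal B(z,3r)$.

The integral identity holds for $v$ whenever $f$ is constant on $s^{r/2}$ and on $t^{r/2}$. Thus $\operatorname{div}v$ vanishes outside these two sets, and $\int_{s^r}\operatorname{div}v=A$.

Choose a smooth function $\beta\ge|\operatorname{div}v|$ supported in $s^r\cup t^r$, and a number $\eta>0$ with $\eta|\Omega^r|\le A-\Phi$. For $0\le\sigma\le1$, set
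$$\mu_\sigma=\eta+\beta-\sigma\operatorname{div}v\ \ge\ \eta .$$
These densities solve the continuity equation for the smooth, compactly supported velocity $v/\mu_\sigma$. Its flow $\Psi_\sigma$ therefore carries $\mu_0$ to $\mu_\sigma$. It also preserves $\Omega^r$.

The initial mass of $s^r$ is at least $\int_{s^r}\beta$. The final mass of $\Omega^r\setminus t^r$ is at most $\eta|\Omega^r|+\int_{s^r}\beta-A$. Hence the set
$$Y=\{x\in s^r:\Psi_1(x)\in t^r\}$$
has $\mu_0$-mass at least $\Phi$. Draw $x$ from $\mu_0$ conditioned on $Y$, and let $\gamma$ be its trajectory, parametrized by arc length. Zeros of $v$ are stationary, so $\gamma$ avoids them, and property 1 holds.

Finally, the expected time spent by $\gamma$ in $D$ is at most
$$\frac1\Phi\int_0^1\!\!\int\Big(\mathbf 1_D\frac{|v|}{\mu_\sigma}\Big)(\Psi_\sigma(x))\,\mu_0(x)\,dx\,d\sigma=\frac1\Phi\int_D|v|,$$
which is property 3. □

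### C. The limit of small reach

*Proof of Corollary II.1.* Let $f$ be admissible for $E$. Compose it with a smooth function of slope at most $1+\varepsilon$ in absolute value that equals $0$ near $0$ and $1$ near $1$. The result is admissible for $E^a$ when $a$ is small. Since $\Omega^a$ decreases to $\Omega$,
$$\limsup_{a\to0}A_\alpha(E^a)\le A_\alpha(E).$$
Also, $\alpha^\pm\to\alpha$ uniformly on bounded sets as $KR\to0$. The second inequalities of Theorem II.1 thus give one side of each asymptotic formula.

For the other side, let $E'$ be the image of $E$ under a diffeomorphism as in the definition of regularity. By a change of variables, we can make $A_\alpha(E')\ge(1-\varepsilon)A_\alpha(E)$ and $A(E')\ge(1-\varepsilon)A(E)$. For small $a$, the three sets of $(E')^a$ lie in the corresponding sets of $E$. Every path of $(E')^a$ is then a path of $E$, and the first inequalities of Theorem II.1, applied to $E'$, give the required bounds.

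Moreover, $A(E)\ge A((E')^a)$, and the latter is positive by (3), since $E'$ has a path. Uniformity in $m$ follows from (1).

A constraint on the turning radius does not weaken RED's guarantees. For BLUE, fix $L$, $E'$ and a small value of $KR$, and let $R\to0$. In the original units, the random streamline of Lemma IV.1 can then be chosen independently of $R$. Each realization has bounded curvature. Conditioning on curvature at most a large constant $\Gamma$ preserves the lemma, with an arbitrarily small decrease of $\Phi$.

BLUE's parallel curves lie within $bR$ of the streamline, where $b$ is the fixed number used in Proposition IV.1. Their curvature is at most $\Gamma/(1-\Gamma bR)\le2\Gamma$ for small $R$. They are therefore admissible as soon as the minimum turning radius is below $1/(2\Gamma)$. □
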